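# The Limits of Reasoning on Entity-Relationship Schemata with Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality constraints and functional dependencies are two of the oldest tools of database design, and each of them alone admits decidable reasoning. We show that their combination does not. Entity satisfiability is undecidable for Entity-Relationship schemata with a single relationship, no ISA and no cycles, even if all dependencies are unary and all finite cardinalities are at most 26. For three classes of schemata, with finite database states and no limit on arity, we find the exact size of the cardinalities at which decidability is lost. For arbitrary schemata and dependencies, numbers up to 1 give a decidable problem and numbers up to 2 an undecidable one. For unary dependencies that leave some role of each relationship unmentioned, the change occurs between 2 and 3. For a single relationship without ISA or cycles, and with arbitrary dependencies, it occurs between 3 and 4. If the numbers are not limited, then nine fixed unary dependencies on one relationship of arity eight, together with ISA and binary relationships, already give undecidability.

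## 1. Introduction

A conceptual schema describes which states of a database are acceptable, and a designer needs to know whether the description can be met at all. In the Entity-Relationship (ER) model (Chen, 1976), the main source of conflicts is the *cardinality constraints*, which limit from below and from above how often an object takes part in a relationship. Calvanese, Lenzerini, and Nardi (1999, Theorem 4.9) translate ER schemata with such constraints, ISA and attributes into the description logic ALUNI. They conclude that reasoning on schemata is decidable, and observe that further modeling features can be added by the same route. Keys are among the features that they set aside.

Their translation represents each tuple by an individual, so two individuals may stand for the same tuple. Their Lemma 4.7 removes such duplicates by taking many copies of a model and exchanging one component of the offending tuples between copies. Freedom from duplicates is the weakest of all keys, and it is natural to ask how far the method extends to *functional dependencies* among the roles of a relationship. A dependency such as "the team determines the room" obstructs the exchange, because the room can no longer be changed one tuple at a time.

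In this paper we show that no other method overcomes this obstruction. Unary dependencies were known to cause undecidability in expressive description logics (Calvanese, De Giacomo, & Lenzerini, 2001; Toman & Weddell, 2014). Those logics have Boolean constructs and general inclusion assertions, and the ER model has neither. We prove that plain cardinality constraints on a single relationship are enough.

Table 1 shows how small the numbers can be. A schema has *bound* $c$ if all its finite cardinalities are at most $c$. A *star* schema consists of one relationship with a separate entity for each role. A schema is *loose* if every relationship has a role that no dependency mentions. The first three rows are exact, and the last is not.

| Schemata | Dependencies | Decidable | Undecidable |
|---|---|---|---|
| all | arbitrary | bound 1 (Theorem 5.1) | bound 2 (Theorem 5.2) |
| loose | unary | bound 2 (Theorem 5.3) | bound 3 (Theorem 5.4) |
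| star | arbitrary | bound 3 (Theorem 4.1) | bound 4 (Theorem 4.2) |
| star | unary | bound 3 (Theorem 4.1) | bound 26 (Theorem 4.5) |

Table 1: Entity satisfiability over finite states, with no limit on arity

In Theorem 5.5 we limit the arity instead of the numbers. All the lower bounds come from one undecidable problem on groups, due to Slofstra (2019). The work lies in making cardinalities enforce the relations of a group and exclude its trivial action.

Section 2 introduces schemata with dependencies, and Section 3 presents the group problem. Sections 4 and 5 deal with star schemata and general schemata. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2. Entity-Relationship Schemata with Dependencies

We use the ER model of Calvanese et al. (1999, Section 4), with dependencies as the only addition.

### 2.1 Syntax of Schemata

**Definition 2.1** A *schema* consists of the following finite data.

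- A set of *entities*, with a binary *ISA* relation on it.
- For each entity, a set of *attributes*, each with a domain. Distinct domains are disjoint and nonempty.
- A set of *relationships*. Each has its own nonempty set of *roles*, whose size is its *arity*. Each role has a *primary entity*.
- For each role $U$, and each entity that is the primary entity of $U$ or a descendant of it under ISA, a *cardinality* $(m,n)$ with $m\in\mathbb N$ and $n\in\mathbb N\cup\{\infty\}$. The default is $(0,\infty)$.
- For each relationship, a set of *dependencies* $\mathcal U\to V$, where $\mathcal U$ is a nonempty set of its roles and $V$ is one of its roles. ∎

A dependency is *unary* if it has the form $U\to V$. The *key* $\{U,V\}$ abbreviates the dependencies $\{U,V\}\to W$ for all roles $W$ of the relationship. A set $K$ of roles of a relationship is *closed* if $\mathcal U\subseteq K$ implies $V\in K$ for every dependency $\mathcal U\to V$. It is *proper* if it omits some role. We write $cl(U)$ for the least closed set containing $U$.

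A *star schema* has one relationship, one entity for each role, no ISA and no attributes, and its cardinalities satisfy $1\le m\le n$. We then speak of the cardinality $(m_U,n_U)$ of the role $U$.

### 2.2 Semantics of Schemata

A *state* has a finite set of objects. It assigns a set of objects to each entity, and a set of tuples, called the *extension*, to each relationship. A tuple maps the roles of its relationship to objects. The *degree* of an object in $U$ is the number of tuples that have this object in role $U$.

**Definition 2.2** A state is *legal* if the following conditions hold.

- ISA is respected as set inclusion.
- Each instance of an entity has exactly one value, in the given domain, for each attribute of that entity.
- Each component of a tuple is an instance of the primary entity of its role.
- If an entity has cardinality $(m,n)$ for $U$, its instances have degree between $m$ and $n$ in $U$.
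- For each dependency $\mathcal U\to V$, tuples that agree on $\mathcal U$ agree on $V$. ∎

A role $U$ divides an extension $X$ into *$U$-blocks*, the classes of tuples with the same $U$-component. Cardinalities restrict the sizes of the blocks, and $U\to V$ says that every $V$-block is a union of $U$-blocks. Conversely, a set with one partition for each role gives an extension whose objects are the blocks, provided that any two points are separated by some partition. We always take the objects of different roles to be distinct when we use this construction.

**Example 2.3** Consider a star schema with roles `student` $(1,1)$, `team` $(2,2)$ and `room` $(3,3)$, and the dependency `team` → `room`. Six students, three teams and two rooms have the right proportions. Still, the relationship must be empty, because the three students in a room cannot be divided into teams. ∎

The following product construction is standard (cf. Fagin, 1982).

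**Lemma 2.4** *Let $K_1,\dots,K_r$ be proper closed sets of roles of a relationship, and let $q_1,\dots,q_r$ be positive integers. There is a nonempty extension that satisfies the dependencies and in which every $V$-block has size $\prod_{i:V\in K_i}q_i$.*

*Proof.* Take the points of $\prod_i\{1,\dots,q_i\}$, and let the $V$-component of a point be its restriction to the coordinates $i$ with $V\notin K_i$. Two distinct points agree exactly on the roles in $\bigcap K_i$, where $i$ ranges over the coordinates in which they differ. This set is closed and proper. □

### 2.3 Reasoning on Schemata

An entity is *satisfiable* if it has an instance in some legal state. In a star schema this holds, for any entity, exactly when the relationship can be nonempty. We then call the schema itself satisfiable.

Satisfiability is recursively enumerable. Its undecidability for a class of schemata therefore rules out a computable bound on the smallest witnessing state, and also a complete effective proof system for unsatisfiability. It rules out any computable translation into ALUNI that preserves satisfiability. Finally, it makes inheritance undecidable, since an entity is unsatisfiable exactly when it is contained, in all legal states, in a new unconstrained entity.

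## 3. Multiplication Tables

In this section we put the source problem in a form that suits all our reductions.

### 3.1 Tables and their Realizations

**Definition 3.1** A *table* is a tuple $\mathcal T=(S,e,j,\Delta)$. Here $S$ is a finite set, $e$ and $j$ are distinct members of $S$, and $\Delta\subseteq S^3$ contains $(g,e,g)$, $(e,g,g)$ and $(g,g,e)$ for every $g\in S$. A *realization* of $\mathcal T$ in a group $G$ is a map $\rho:S\to G$ such that $\rho(j)\ne1$ and
$$\rho(g)\rho(h)=\rho(k)\qquad\text{for all }(g,h,k)\in\Delta.$$
The realization is *finite* if $G$ is finite. ∎

In every realization, $\rho(e)=1$ and $\rho(g)^2=1$ for all $g$.

Consider a finite system of equations $\sum_{x\in V_i}x=\varepsilon_i$ over $\mathbb Z_2$. Its *solution group* $\Gamma$ is generated by the variables and a further element $J$. The relations say that every generator has square 1, that $J$ is central, that variables of a common equation commute, and that $\prod_{x\in V_i}x=J^{\varepsilon_i}$. We use three published facts.

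- It is undecidable whether $J$ is nontrivial in some finite-dimensional representation of $\Gamma$ (Slofstra, 2019, Corollary 1.4 and Theorem 3.2).
- It is undecidable whether $J\ne1$ in $\Gamma$ (Slofstra, 2020, Corollary 3.3 and Theorem 2.2).
- Finitely generated matrix groups are residually finite (Mal'cev, 1940). Hence the first problem is that of deciding whether $J$ is nontrivial in some finite quotient of $\Gamma$.

**Proposition 3.2** *It is undecidable whether a table has a finite realization. It is also undecidable whether it has a realization.*

*Proof.* We may assume that the system is nonempty and that every variable occurs in it. Let $S$ consist of all subsets of the sets $V_i\cup\{J\}$, with $e=\emptyset$ and $j=\{J\}$. Whenever $g$ and $h$ are subsets of the same $V_i\cup\{J\}$, put $(g,h,k)$ in $\Delta$, where $k$ is their symmetric difference. Add the triples $(r_i,e,e)$, where $r_i=V_i$ if $\varepsilon_i=0$ and $r_i=V_i\cup\{J\}$ otherwise. Reading each subset as the product of its members, the realizations in $G$ are exactly the homomorphisms $\Gamma\to G$ that do not send $J$ to 1. □

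### 3.2 Relationship between Tables and Schemata

The *skeleton* of $\mathcal T$ is a relationship with roles $A_g,B_g,C_g$ for $g\in S$ and $T_\delta$ for $\delta\in\Delta$. Its dependencies are
$$A_g\to T_\delta,\qquad B_h\to T_\delta,\qquad C_k\to T_\delta\qquad\text{for each }\delta=(g,h,k)\in\Delta.$$
We shall force the roles $A_g,B_g,C_g$ to describe bijections, and then recover a realization by the next lemma. Products of maps are read from left to right.

**Lemma 3.3** *Let $X_1,X_2,X_3$ be sets, not necessarily distinct. For $g\in S$, let $\alpha_g:X_1\to X_2$, $\beta_g:X_2\to X_3$ and $\gamma_g:X_1\to X_3$ be bijections. Suppose that $\alpha_g\beta_h=\gamma_k$ for all $(g,h,k)\in\Delta$, and that $\alpha_j\ne\alpha_e$. Then $\mathcal T$ has a realization in the symmetric group of $X_1$.*

*Proof.* The triples $(e,h,h)$ and $(h,e,h)$ give $\alpha_e\beta_h=\alpha_h\beta_e$. Hence, for $(g,h,k)\in\Delta$,
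$$\alpha_k\beta_e=\gamma_k=\alpha_g\beta_h=\alpha_g\alpha_e^{-1}\alpha_h\beta_e .$$
So $\rho(g)=\alpha_g\alpha_e^{-1}$ satisfies $\rho(k)=\rho(g)\rho(h)$, and $\rho(j)\neq1$. □

In the other direction, a realization $\rho$ in $G$ determines the following *standard partitions* of $G\times\{1,2,3\}$, where $x$ ranges over $G$.

- $A_g$ has the pairs $\{(x,1),(x\rho(g),2)\}$.
- $B_g$ has the pairs $\{(x,2),(x\rho(g),3)\}$.
- $C_g$ has the pairs $\{(x,1),(x\rho(g),3)\}$.
- $T_{(g,h,k)}$ has the triples $\{(x,1),(x\rho(g),2),(x\rho(k),3)\}$.

All points not listed are singletons. These partitions satisfy the dependencies of the skeleton. Since $\rho(j)$ has order two, we can also fix a map $\chi:G\to\{0,1\}$ with
$$\chi(x\rho(j))\ne\chi(x)\qquad\text{for all }x\in G. \tag{1}$$
If $G$ is finite, $\chi$ takes each value $|G|/2$ times.

## 4. Star Schemata

A star schema only prescribes sizes of blocks and dependencies within one relation. The results of this section hold both for finite states and when infinite states are admitted.

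### 4.1 Star Schemata with Arbitrary Dependencies

**Theorem 4.1** *Satisfiability of star schemata whose finite maximum cardinalities are at most 3 is decidable in polynomial time.*

*Proof.* Call a role $U$ *active* if $m_U\ge2$. Suppose that $U$ is active, $V\in cl(U)$ and $n_V$ is finite. A $V$-block is a union of $U$-blocks and has no room for two of them, so $V\to U$ holds in every legal state. Add such dependencies, recomputing closures, until no new one arises. There are at most quadratically many.

We claim that the schema is now satisfiable if and only if, for every active $U$, the set $cl(U)$ is proper and $m_U\le n_V$ for all $V\in cl(U)$. This is necessary, because a $U$-block consists of at least $m_U$ distinct tuples that agree on $cl(U)$.

For the converse, apply Lemma 2.4 to the distinct sets $K$ of the form $cl(U)$ with $U$ active. The number attached to $K$ is the largest $m_U$ with $cl(U)=K$. All minimum cardinalities are then met. If $n_V$ is finite and $V\in cl(U)$ with $U$ active, the added dependencies give $cl(U)=cl(V)$. So $V$ lies in at most one of the sets $K$, and its blocks have size 1 or size $m_U\le n_V$ for some active $U$. □

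Blocks of size four behave differently.

**Example 2.3 (cont.)** Change the cardinality of `room` to $(4,4)$. Add a role `project` with cardinality $(2,2)$, the dependency `project` → `room`, and the key {`team`, `project`}. Each room is now divided into pairs in two different ways. Consequently, passing to one's teammate commutes with passing to one's project partner. ∎

**Theorem 4.2** *Satisfiability of star schemata is undecidable, even if the only cardinalities are $(2,2)$ and $(4,4)$, and the only dependencies are unary ones and keys of two roles.*

*Proof.* Take the skeleton of a table $\mathcal T$. Give cardinality $(4,4)$ to the roles $T_\delta$ and $(2,2)$ to the others. Add the keys $\{A_g,B_h\}$, $\{A_g,C_h\}$ and $\{B_g,C_h\}$ for all $g,h\in S$, and the key $\{A_e,A_j\}$.

Let $X$ be the nonempty extension in a legal state. Exchanging the two tuples of every $A_g$-block gives an involution $\alpha_g$ of $X$. Define $\beta_g$ and $\gamma_g$ in the same way. By the keys, $\alpha_g,\beta_h,\gamma_k$ restrict on each $T_{(g,h,k)}$-block to three different involutions without fixed points. A set of four points has exactly three such involutions, and each is the product of the other two. Thus $\alpha_g\beta_h=\gamma_k$. The last key gives $\alpha_e\ne\alpha_j$, so Lemma 3.3 applies with $X_1=X_2=X_3=X$.

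Conversely, let $\rho$ be a realization in $G$, and let $\{1,a,b,c\}$ be the Klein four-group. In $X=G\times\{1,a,b,c\}$, let the blocks of $A_g$, $B_g$ and $C_g$ be the left cosets of the subgroups generated by the involutions $(\rho(g),a)$, $(\rho(g),b)$ and $(\rho(g),c)$. For $\delta=(g,h,k)$, the involutions $(\rho(g),a)$ and $(\rho(h),b)$ have as product the involution $(\rho(k),c)$. They therefore generate a subgroup of order four, whose left cosets we take as the $T_\delta$-blocks. The two roles in any key correspond to distinct subgroups of order two. Hence the keys hold and all points are separated.

Both constructions preserve finiteness, and Proposition 3.2 completes the proof. □

If the single key $\{A_e,A_j\}$ is deleted, every schema in this proof is satisfiable with four tuples. Thus the removal of duplicates in Lemma 4.7 of Calvanese et al. (1999) has no effective analogue that enforces one further key in the presence of dependencies.

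### 4.2 Star Schemata with Unary Dependencies

Keys were used above to say that two partitions differ. Unary dependencies cannot say so directly, and we obtain the same effect from the arithmetic of block sizes.

**Definition 4.3** The star schema $\sigma(\mathcal T)$ extends the skeleton of $\mathcal T$ as shown in Table 2, where $g$ ranges over $S$ and $\delta$ over $\Delta$. ∎

| Role | Cardinality | Further dependencies |
|---|---|---|
| $T_\delta$ | $(24,26)$ | |
| $A_g$ | $(10,16)$ | |
| $B_g$ | $(6,19)$ | |
| $C_g$ | $(8,17)$ | |
| $W$ | $(6,10)$ | $W\to A_g,\ W\to B_g,\ W\to C_g$ |
| $B'_g$ | $(6,7)$ | $B'_g\to B_g$ |
| $C'_g$ | $(8,9)$ | $C'_g\to C_g$ |
| $D$ | $(2,2)$ | $D\to A_e$ |
| $D'$ | $(5,5)$ | $D'\to A_j$ |
| $I$ | $(1,1)$ | |

Table 2: The schema $\sigma(\mathcal T)$

We call the $W$-blocks *atoms*. An atom belongs to *layer* 1 if its size is 6 or 7, to layer 2 if its size is 8 or 9, and to layer 3 if its size is 10.

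**Lemma 4.4** *In a legal state of $\sigma(\mathcal T)$, every $T_{(g,h,k)}$-block consists of three atoms, one in each layer. Inside it, $A_g$ joins layers 1 and 2, $B_h$ joins layers 2 and 3, and $C_k$ joins layers 1 and 3. Each of these roles has the remaining atom as a separate block.*

*Proof.* Because of $C'_k$ and $B'_h$, the size of a $C_k$-block is in $\{8,9,16,17\}$, and the size of a $B_h$-block is in $\{6,7,12,13,14,18,19\}$. A $C_k$-block of size 8 or 9 is one atom, and one of size 16 or 17 consists of two atoms. A block of size between 24 and 26 splits either into three $C_k$-blocks of the first sort or into one of each sort. In both cases it has exactly three atoms, and one of them is in layer 2.

It contains at least two $A_g$-blocks, since these have size at most 16. One of them is therefore a single atom, necessarily of size 10. The $C_k$-block of this atom has size 16 or 17, so it contains a second atom, which is in layer 1. This identifies the three layers and the $C_k$-blocks.

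The atoms in layers 1 and 2 are too small to be $A_g$-blocks, so they form one together. The $B_h$-block of the atom in layer 3 cannot have size 10, 16, 17, or more than 19. It therefore consists of the atoms in layers 2 and 3. □

**Theorem 4.5** *Satisfiability is undecidable for star schemata of bound 26 with only unary dependencies.*

*Proof.* Take a legal state of $\sigma(\mathcal T)$ with nonempty extension, and let $X_i$ be the set of atoms in layer $i$. Every role $A_g$, $B_g$ or $C_g$ determines some $T_\delta$. By Lemma 4.4, their blocks of two atoms define bijections $\alpha_g,\beta_g,\gamma_g$ with $\alpha_g\beta_h=\gamma_k$ for $(g,h,k)\in\Delta$.

An $A_g$-block of two atoms has size 14, 15 or 16. For $g=e$ this size is even, because of $D$. For $g=j$ it is 15, because of $D'$. Thus $\alpha_e\neq\alpha_j$, and Lemma 3.3 gives a realization.

Conversely, take the standard partitions of a realization. Replace the points $(x,1)$, $(x,2)$ and $(x,3)$ by atoms of $6+\chi(x)$, $8+\chi(x)$ and 10 tuples. The $T_\delta$-blocks then have size 24, 25 or 26, and the $A_g$-blocks have size 10, 14, 15 or 16. The auxiliary roles can be defined as follows.

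- The $B_g$-blocks have size 6, 7, 18 or 19, and split into parts of size 6 or 7.
- The $C_g$-blocks have size 8, 9, 16 or 17, and split into parts of size 8 or 9.
- The $A_e$-blocks have size 10, 14 or 16, and split into pairs.
- By (1), the $A_j$-blocks have size 10 or 15, and split into parts of size 5.

The role $I$ separates all tuples. Both constructions preserve finiteness, so Proposition 3.2 applies. □

Theorem 4.5 can be stated without reference to databases. No algorithm decides whether a nonempty finite set can carry a family of partitions with prescribed refinements and with block sizes in prescribed subintervals of $\{1,\dots,26\}$.

## 5. General Schemata

With several relationships, a schema can also compare numbers of blocks. This lowers the thresholds. Throughout this section states are finite.

### 5.1 Counting in Schemata

For the decidability results, consider a schema of bound at most 2. A *kind* is a pair $(\tau,d)$, where $\tau$ is a set of entities and $d$ maps roles to $\{0,1,2\}$, subject to the following conditions.

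- $\tau$ is closed upward under ISA, and its members do not give two different domains to one attribute.
- $d(U)=0$ unless the primary entity of $U$ is in $\tau$.
- $d(U)$ satisfies every cardinality for $U$ of a member of $\tau$.

The kind is *$U$-flexible* if $d(U)=2$ and no member of $\tau$ has a finite maximum for $U$. Every object in a legal state has a kind, given by its entities and its degrees truncated at 2. If its degree in $U$ exceeds 2, its kind is $U$-flexible. Conversely, suppose that objects are labeled with kinds, and that we have extensions which satisfy the dependencies and the cardinalities and use in role $U$ only objects with $d(U)\ge1$. Choosing attribute values then gives a legal state.

A *census* assigns a nonnegative rational number $x_\kappa$ to each kind $\kappa$, and a nonnegative rational number $y_R$ to each relationship $R$. These stand for numbers of objects and tuples. Put
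$$b_U=\sum_{\kappa:\,d(U)\ge1}x_\kappa,\qquad s_U=\sum_{\kappa:\,d(U)=1}x_\kappa,\qquad f_U=\sum_{\kappa\ U\text{-flexible}}x_\kappa .$$
In the census of a legal state, $b_U$ counts the $U$-blocks and $s_U$ counts those of size one. A census *populates* an entity if some kind containing that entity has $x_\kappa>0$. Our conditions on a census will be Boolean combinations of homogeneous linear inequalities. Their solvability is decidable, and solutions can be scaled to integers.

For the undecidability results, we use one main relationship in which each role has its own primary entity, with cardinality $(1,\infty)$ unless stated otherwise. We ask whether a further entity $H$ is satisfiable, and write $N$ for its number of instances. We need two devices.

- To give an entity $F$ *quota* $q$, add a binary relationship in which $H$ has cardinality $(q,q)$ and $F$ has cardinality $(1,1)$. These constraints can be met exactly when $F$ has $qN$ instances.
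- To *require $qN$ blocks* of $U$ of size between $m\ge1$ and $n$, add a sub-entity of the primary entity of $U$, with cardinality $(m,n)$ and quota $q$. These constraints can be met exactly when $U$ has at least $qN$ such blocks.

### 5.2 General Schemata with Arbitrary Dependencies

**Theorem 5.1** *Entity satisfiability is decidable for schemata of bound 1.*

*Proof.* For each relationship, guess a superset of its dependencies, and compute closures with respect to it. Call $U$ *identifying* if $cl(U)$ is not proper. We ask for a census that populates the given entity. For each relationship $R$, it must either have $y_R=0$ and $b_U=0$ for all roles $U$ of $R$, or satisfy the following conditions for all roles $U,V$ of $R$.

1. If $U$ is identifying, then $b_U=y_R>0$. Otherwise $0<b_U<y_R$ and $f_U>0$.
2. If $cl(U)=cl(V)$, then $b_U=b_V$. If $cl(U)\supsetneq cl(V)$, then $b_U>b_V$.

A legal state gives such a census when we guess all dependencies that hold in it. Here we use that, with bound 1, every object of degree at least 2 in $U$ is $U$-flexible.

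For the converse, fix $R$ with $y_R>0$. Let $L$ be the space of vectors $(y,(b_U)_U)$ that satisfy the equalities in 1 and 2. Let $C\subseteq L$ be the cone defined by $y\ge b_U\ge0$ and by $b_U\ge b_V$ for $V\in cl(U)$. The vector $v$ given by the census lies in the interior of $C$ relative to $L$.

Call a set $Y$ of non-identifying roles *upper* if $cl(U)\subseteq Y$ for all $U\in Y$. Let $v_Y$ be the vector with $y=1$, with $b_U=0$ for $U\in Y$, and with $b_U=1$ otherwise. These vectors generate $C$. Indeed, any $(y,b)\in C$ equals $\int_0^y v_{Y(\theta)}\,d\theta$, where $Y(\theta)=\{U\mid b_U<\theta\}$.

Apply Lemma 2.4 to the sets $cl(U)$, $U\in Y$, with all numbers equal to $q$. In the resulting extension $X_{Y,q}$, roles outside $Y$ have blocks of size one, and roles in $Y$ have blocks of size at least $q$. Let $v_{Y,q}$ be its vector of tuple and block counts, divided by $|X_{Y,q}|$. Then $v_{Y,q}\in L$, and $v_{Y,q}\to v_Y$ as $q\to\infty$.

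Since $v$ is interior, the $v_Y$ span $L$, and $v$ is a combination of them with all coefficients positive. For large $q$ it is therefore a nonnegative rational combination of the $v_{Y,q}$. Choose $q$ so that, in addition, $y_R/q\le f_U$ for every non-identifying $U$.

Do this for each relationship, and scale the census to clear all denominators. A disjoint union of copies of the $X_{Y,q}$ then has exactly $b_U$ blocks for each role $U$, and at most $f_U$ of these have size greater than one. Assign those blocks to distinct $U$-flexible objects, and the remaining blocks to the other objects with $d(U)\ge1$. With bound 1, all these objects admit degree one. The resulting state is legal. □

**Theorem 5.2** *Entity satisfiability is undecidable for schemata of bound 2, even without ISA and with only unary dependencies and keys of two roles.*

*Proof.* In the schema of Theorem 4.2, change the cardinality of each $T_\delta$ to $(1,\infty)$ and give its entity quota 1. Give the entity of $A_e$ quota 2, so that there are $4N$ tuples. A $T_{(g,h,k)}$-block has even size, and the key $\{A_g,B_h\}$ excludes size 2. There are $N$ such blocks, so all have size 4. Conversely, any finite extension that is legal for the schema of Theorem 4.2 meets the quotas, with $N$ equal to a quarter of its size. □

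### 5.3 General Schemata with Unary Dependencies

For unary dependencies and bound 2, the partitions can always be laid out along a line. In loose schemata, the duplicates that this creates can then be removed.

**Theorem 5.3** *Entity satisfiability is decidable for loose schemata of bound 2 with only unary dependencies.*

*Proof.* Put $t_U=2b_U-s_U$. We claim that an entity is satisfiable if and only if it is populated by a census that meets the following conditions for every relationship $R$.

1. For each role $U$ of $R$, $t_U\le y_R$, and $f_U>0$ if $t_U<y_R$.
2. For each dependency $U\to V$ of $R$, $s_U\ge s_V$ and $t_U\ge t_V$.
3. If $U$ is the only role of $R$, then $s_U=y_R$.

In a legal state, $t_U$ is the sum of $\min(2,|B|)$ over all $U$-blocks $B$. This gives 1. Splitting a block decreases neither this sum nor the number of singletons, which gives 2. Condition 3 holds because an extension is a set.

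Conversely, scale the census so that all its entries are even integers, and create $x_\kappa$ objects of each kind $\kappa$. For a role $U$ of $R$, divide $1,\dots,y_R$ into intervals by cutting after position $p<y_R$ exactly when
$$p\le s_U,\qquad\text{or}\qquad p\text{ is even and }p<t_U .$$
This gives $s_U$ singletons and $b_U-s_U$ further blocks. The further blocks are pairs, except that the last one is larger when $t_U<y_R$. In that case give it to a $U$-flexible object. Assign all other blocks to objects according to $d(U)$. The cardinalities now hold. So does each dependency $U\to V$, because by 2 every cut for $V$ is a cut for $U$.

Different positions may still describe the same tuple. Choose an integer $M$ larger than every $y_R$, and take copies of all objects indexed by $\mathbb Z_M$. In each relationship fix a role that no dependency mentions. For every position $p$ and every $c\in\mathbb Z_M$, form the tuple that uses copy $c+p$ of the assigned object in the fixed role, and copy $c$ in all other roles. Degrees and dependencies are preserved. If the arity is at least two, the tuple determines $c$ and $c+p$, and hence $p$. If the arity is one, duplicates are excluded by 3. □

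The number 3 breaks this linear arrangement, because it can force two sets of singletons to be disjoint.

**Theorem 5.4** *Entity satisfiability is undecidable for loose schemata of bound 3 with only unary dependencies.*

*Proof.* Start from the skeleton of a table $\mathcal T$, and add a role $I$ with cardinality $(1,1)$ that occurs in no dependency. Give each $T_\delta$ cardinality $(3,3)$ and its entity quota 2, so that the extension $X$ has $6N$ tuples. We add three groups of constraints, and derive their effect on a legal state with $N\ge1$.

*Colors.* The set of colors is $\Lambda=\{1,2,3\}\times\{0,1\}$. For each color $\lambda$, add a role $Z_\lambda$ and require $N$ blocks of size one. Let $S_\lambda$ be the set of tuples that form a $Z_\lambda$-block on their own. If $U\to Z_\lambda$, these tuples are also singletons of $U$.

For each pair of distinct colors $\lambda,\mu$, add four new roles $P,Q,W,W'$ with
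$$P\to Q,\quad W\to Q,\quad W'\to Q,\quad W\to Z_\lambda,\quad W'\to Z_\mu,$$
and with the following constraints.

- $P$ has cardinality $(2,2)$.
- For $Q$, require $N$ blocks of size at least 3 and $N$ blocks of size 2.
- For $W$, require $N$ blocks of size 3 and $N$ blocks of size 2.
- The entity of $W'$ has quota 3, and we require $2N$ blocks of $W'$ of size 1.

The $Q$-blocks have even size. As there are $6N$ tuples, $Q$ has exactly $N$ blocks of size 4 and $N$ blocks of size 2.

Each $Q$-block of size 4 must contain one triple of $W$, so the $N$ pairs of $W$ are the $Q$-blocks of size 2. Hence $S_\lambda$ lies within the $Q$-blocks of size 4.

Apart from $2N$ singletons, $W'$ has $N$ blocks, and these cover $4N$ tuples. They must be the $Q$-blocks of size 4. Hence $S_\mu$ lies within the $Q$-blocks of size 2.

The six sets $S_\lambda$ are therefore pairwise disjoint, and they divide $X$ into parts of size $N$. Let $X_i=S_{(i,0)}\cup S_{(i,1)}$.

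*Bijections.* Let $L$ be a set of two or four colors. We say that a role $U$ *pairs up* $L$ when we impose $U\to Z_\lambda$ for all $\lambda\notin L$ and require $|L|N/2$ blocks of $U$ of size 2. The tuples with colors in $L$ are then divided into pairs, and all other tuples are singletons.

Let each $A_g$ pair up $\{1,2\}\times\{0,1\}$, each $B_g$ pair up $\{2,3\}\times\{0,1\}$, and each $C_g$ pair up $\{1,3\}\times\{0,1\}$. A $T_{(g,h,k)}$-block has odd size, so it contains a singleton of each of $A_g$, $B_h$ and $C_k$. It thus has exactly one tuple in each $X_i$. The pairs therefore define bijections $\alpha_g,\beta_g,\gamma_g$ between the sets $X_i$, with $\alpha_g\beta_h=\gamma_k$ for $(g,h,k)\in\Delta$.

*Nontriviality.* Add a role $D$ with $D\to A_e$ that pairs up $\{(1,0),(2,0)\}$. Add a role $D'$ with $D'\to A_j$ that pairs up $\{(1,0),(2,1)\}$. Then $\alpha_e$ maps $S_{(1,0)}$ to $S_{(2,0)}$, whereas $\alpha_j$ maps it to $S_{(2,1)}$. By Lemma 3.3, $\mathcal T$ has a finite realization.

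Conversely, take the standard partitions of a finite realization. Put $N=|G|/2$ and give $(x,i)$ the color $(i,\chi(x))$. Let $I$ have only singletons. Let $Z_\lambda$ have the points of color $\lambda$ as singletons, and all other points in one block. Let $D$ and $D'$ keep those pairs of $A_e$ and $A_j$, respectively, that contain a point of color $(1,0)$, and have singletons elsewhere. By (1), they pair up the required colors.

It remains to define the four roles for a pair $\lambda,\mu$. Divide the points into $N$ groups, each with one point of every color. In a group, let $u$ have color $\lambda$, let $v$ have color $\mu$, let $w$ be a third point, and let $O$ be the set of the other three. Use the blocks
$$Q:\ \{u\}\cup O,\ \{v,w\};\qquad W:\ \{u\},\ O,\ \{v,w\};\qquad W':\ \{u\}\cup O,\ \{v\},\ \{w\},$$
and let $P$ divide the $Q$-blocks into pairs. All constraints hold, and Proposition 3.2 completes the proof. □

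### 5.4 Schemata of Fixed Arity

So far the table has been encoded in the roles of a relationship. It can instead be encoded in the cardinalities.

**Theorem 5.5** *Entity satisfiability is undecidable for schemata in which one relationship has arity eight and carries a fixed set of nine unary dependencies, and all other relationships are binary and carry none. Here ISA is allowed and the cardinalities are not bounded.*

*Proof.* The eight roles are $I$, $W$, the roles `vert`, `edge` and `face`, and the *compound* roles `vert-edge`, `vert-face` and `edge-face`. The role $W$ determines the three compound roles, and each compound role determines the two roles in its name.

Given a table $\mathcal T$, a *flag* is a triple $(\delta,p,i)$, where $\delta=(g,h,k)\in\Delta$, $p$ is one of the sets $12$, $23$, $13$, and $i\in p$. Its *vertex* is $i$ and its *face* is $\delta$. Its *edge* is the symbol $A_g$, $B_h$ or $C_k$, for $p=12$, $23$ or $13$ respectively. For each of the six named roles, a *cell* is a class of flags that agree on the components in the name of the role. The cells of $W$ are the single flags.

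We *mark* the four flags
$$u_i=((e,e,e),12,i),\qquad v_i=((j,e,j),12,i)\qquad(i=1,2).$$
No cell contains more than two of them. The pairs that share a cell are $\{u_1,v_1\}$ and $\{u_2,v_2\}$ for `vert`, and $\{u_1,u_2\}$ and $\{v_1,v_2\}$ for `edge`, `face` and `edge-face`.

Number the flags from 1 to $n$, and give the $r$-th flag the weight $(n+1)^{n+1}+(n+1)^r$. Let $w(K)$ be the total weight of a cell $K$, and let $w$ be the total weight of all flags. Give $I$ cardinality $(1,1)$ and its entity quota $2w+4$. For each of the other seven roles and each of its cells $K$, require the blocks in Table 3.

| Marked flags in $K$ | Required blocks |
|---|---|
| none | $2N$ of size $w(K)$ |
| one | $N$ of size $w(K)$, and $N$ of size $w(K)+1$ |
| $v_1$ and $v_2$ | $2N$ of size $w(K)+1$ |
| any other two | $N$ of size $w(K)$, and $N$ of size $w(K)+2$ |

Table 3: Block sizes for a cell $K$

Consider a legal state with $N\ge1$. For a given role, different cells give different sizes. The sizes of the required blocks add up to $(2w+4)N$, which is the number of tuples, so there are no other blocks. In particular, the size of each $W$-block, or *atom*, is the weight of a unique flag plus a *bit* 0 or 1. The bit is 0 if the flag is unmarked.

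Every block has size less than $(n+1)^{n+2}$, and so contains at most $n$ atoms. Adding their sizes in base $n+1$ produces no carries. Hence a block belonging to the cell $K$ has exactly one atom for each flag in $K$, and no other atoms. If two of its atoms have marked flags, their bits differ when these flags are $v_1,v_2$, and agree otherwise. It also follows that, if $U\to U'$, a $U'$-block with cell $K'$ contains exactly one $U$-block for each $U$-cell inside $K'$.

Let $X_i$ be the set of `vert`-blocks with vertex $i$. An `edge`-block with edge $A_g$ consists of two `vert-edge`-blocks, one inside a member of $X_1$ and the other inside a member of $X_2$. Every member of $X_1\cup X_2$ contains exactly one `vert-edge`-block with this edge. This defines a bijection $\alpha_g:X_1\to X_2$, and we obtain $\beta_g$ and $\gamma_g$ in the same way.

Let $x\in X_1$ and $\delta=(g,h,k)$. The `vert-face`-block in $x$ with face $\delta$ lies in a `face`-block $F$. The other two `vert-face`-blocks of $F$ lie in some $y\in X_2$ and some $z\in X_3$. The two atoms of $F$ with $p=12$ lie in $x$ and $y$. They form an `edge-face`-block, and so lie in one `edge`-block. Thus $\alpha_g$ maps $x$ to $y$. Likewise $\beta_h$ maps $y$ to $z$, and $\gamma_k$ maps $x$ to $z$. Hence $\alpha_g\beta_h=\gamma_k$.

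For $i=1,2$, give each member of $X_i$ the common bit of its atoms with flags $u_i$ and $v_i$. Applying the last paragraph to $\delta=(e,e,e)$ shows that $\alpha_e$ preserves this bit. Applying it to $\delta=(j,e,j)$ shows that $\alpha_j$ changes it. By Lemma 3.3, $\mathcal T$ has a finite realization.

Conversely, take a finite realization and put $N=|G|/2$. For each flag $\varphi=(\delta,p,i)$ and each $x\in G$, create an atom whose size is the weight of $\varphi$, increased by $\chi(x)$ if $\varphi$ is marked. Its tuples differ in $I$ and have the following components.

- The `vert`-component is the point $(x,i)$.
- The `edge`-component is the edge of $\varphi$, together with the standard pair of that edge containing $(x,i)$.
- The `face`-component is $\delta$, together with the standard $T_\delta$-triple containing $(x,i)$.
- The component in a compound role is the pair of the two components in its name.

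The standard pair lies inside the standard triple. Each cell therefore has $|G|$ blocks, and each of these has one atom for each flag of the cell. Two marked atoms in one block have the same $x$, except that $v_1$ and $v_2$ occur with $x$ and $x\rho(j)$. By (1), the sizes are those of Table 3. Proposition 3.2 completes the proof. □

## 6. Related Work

We first review positive results on cardinalities and dependencies, and then the closest undecidability results.

### 6.1 Reasoning with Cardinality Constraints and Dependencies

Linear inequalities were applied to cardinality constraints by Lenzerini and Nobili (1990), and extended to ISA by Calvanese and Lenzerini (1994). The census of Section 5.1 follows their method. The last step of Theorem 5.3 is a variant of the copying argument of Calvanese et al. (1999, Lemma 4.7).

On primary entities, cardinalities with minimum 0 or 1 and maximum 1 or $\infty$ amount to unary inclusion dependencies and unary keys. Cosmadakis, Kanellakis, and Vardi (1990) decide finite implication for these, together with arbitrary functional dependencies, in polynomial time. Amarilli and Benedikt (2020) extend this to query answering. Theorem 5.1 is a modest addition to this line of work, which covers refined cardinalities and attributes. Theorem 5.2 shows that these results cannot be extended to the number 2.

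Hartmann (2000, 2001) studies implication for cardinality constraints in combination with keys and functional dependencies. Chen (2026) gives inference rules for a notation that expresses both cardinalities and dependencies. By Theorem 4.5, no effective set of rules is sound and complete over finite states for a language that includes arbitrary cardinalities and unary dependencies.

### 6.2 Undecidability in Class-Based and Relational Formalisms

The closest result is due to Calvanese et al. (2001). They show that the description logic DLR stays decidable with identification constraints and non-unary dependencies, and becomes undecidable with unary ones. Toman and Weddell (2014) prove finite implication undecidable for the logic DLFD, using unary keys and unary dependencies. Both results concern logics with Boolean constructs and general inclusion assertions. Theorem 4.5 needs neither, and holds for finite and unrestricted states. To our knowledge, undecidability for cardinality constraints and functional dependencies alone is new, as are the thresholds in Table 1.

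Groups have been encoded in dependencies before. Herrmann, Tsukamoto, and Ziegler (2016) do so for functional and embedded multivalued dependencies, and Kühne and Yashfe (2022) for entropic matroids and conditional independence. Our skeleton, with three copies of each generator and one triangle for each relation, follows the pattern of the partial Dowling geometries in the latter work. Those encodings rely on independence statements and on blocks of unbounded size. In Section 4 there are no independence statements, and all blocks have at most 26 tuples. The undecidability of the group problem itself is entirely due to Slofstra (2019, 2020).

## 7. Conclusions

We have shown that decidable reasoning on ER schemata cannot be extended to functional dependencies, even unary ones on a single relationship. The failure begins at the number 2 for arbitrary schemata, at 3 for loose schemata with unary dependencies, and at 4 for star schemata with arbitrary dependencies. Below each of these numbers we have given a decision procedure.

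Three questions remain open. For star schemata with unary dependencies, we know only that the least undecidable bound lies between 4 and 26. For unary dependencies and bound 2, we have not settled the schemata that are not loose, where the absence of duplicate tuples is itself a constraint. Finally, our reductions limit either the numbers or the arity, and we do not know whether both can be limited at once.
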